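\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\floatname{algorithm}{Procedure}
\DeclareMathOperator\var{Var}
\DeclareMathOperator\corr{Corr}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\tr{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}
\title[Asset Selection via Factor Structure]{Asset Selection via Factor Structure:\\ How Many Stocks a Long-Only Investor Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a correlation matrix under which no long-only portfolio is riskless, and let $\eps\in(0,1]$.
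We study the least $k$ such that, whatever the expected returns and volatilities, some long-only portfolio of $k$ stocks comes within a factor $1+\eps$ of the best long-only squared Sharpe ratio.
We prove that this number equals, up to universal constant factors, the value of one second-order cone program, and we give a deterministic procedure that selects the stocks.
It follows that few stocks suffice if and only if, after few factors are removed, the residual volatility of each stock is controlled by its correlation with a single portfolio.
Up to logarithms, the same program gives the number of observations needed to learn a near-optimal portfolio: the upper bound holds for independent $\alpha$-sub-exponential returns, and the lower bound for Gaussian returns once the value exceeds a universal constant.
\end{abstract}

\maketitle

\section{Introduction}

The mean-variance theory of \cite{Mar52} tells an investor how to weight her stocks, but not how many of them are worth holding.
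The traditional answers, from about ten to several dozen, come from equally weighted portfolios drawn at random \citep{EA68,EG77,Sta87}.
\cite{TXZ21} ask instead for a deliberate choice: a small subset of the universe that retains most of its diversification, and within which one then allocates.
They cluster the stocks under a correlation blockmodel (see also \citealp{BGL20}), and keep the least volatile stock of each cluster.
They prove that this minimizes the variance among long-only portfolios with one stock per cluster.
Their theory does not compare the selection with the whole universe, and it does not cover markets that are not blockmodels.

This leaves the motivating question open.
Given an {\it arbitrary} correlation matrix, how many stocks are needed to do almost as well as all of them, and which property of the correlations decides the answer?

Two classical arguments show that few stocks can be enough.
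If the returns are exact combinations of $r$ factors, then $r+1$ stocks suffice by Carath\'eodory's theorem.
If every stock has correlation at least $1/\theta$ with one common portfolio, then Maurey's sampling argument \citep{Pis81} shows that $\lceil\theta^2/\eps\rceil$ stocks lose at most a factor $1+\eps$ in squared Sharpe ratio.
Each bound can be far too large.
In this paper we show that, up to constant factors, {\it their combination is the only reason why few stocks ever suffice for all expected returns}.

To state this, let $k_\eps$ be the least number of stocks with which a long-only investor can always come within a factor $1+\eps$ of the best long-only squared Sharpe ratio.
The stocks may depend on the expected returns and volatilities, while their number depends only on the correlation matrix $\pmb\rho$.
Let $v_1,\ldots,v_d$ be the columns of $\pmb\rho^{1/2}$, and define the {\it selection index}
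\begin{equation}\label{eq:index}
D_\eps:=\min_{\pmb A\in\R^{d\times d},\ y\in\R^d}\Big\{\|\pmb A\|_F^2+\frac{|y|^2}{\eps}\ :\ |v_i-\pmb Av_i|\le y^\top v_i\ \text{ for all } i\Big\}.
\end{equation}
Our main result is that, if no long-only portfolio is riskless and $0<\eps\le1$, then
\begin{equation}\label{eq:main}
cD_\eps\le k_\eps\le 4D_\eps+8
\end{equation}
for a numerical constant $c>0$.

The contributions of the paper are the following.
First, \eqref{eq:main} reduces a worst case over infinitely many combinatorial problems to one convex program, with no loss that grows with $d$ or $1/\eps$.
Its lower bound is a structure theorem: whenever $k$ stocks suffice, the market has a factor representation with $\mathcal O(k)$ factors and $\theta=\mathcal O(\sqrt{\eps k})$ in the sense of Section \ref{sc22}.
Second, we give a deterministic procedure that thins any long-only portfolio to the size in the upper bound, keeping its cost and expected return.
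Third, for blockmodels with nonnegative correlations we find $k_\eps$ up to an additive error equal to the number of clusters.
Finally, we show that the index also governs overfitting.
Under the heavy-tail assumption of \cite{TXZ21}, about $D_1/\eps^2$ observations, up to logarithms, suffice to estimate $k_\eps$ within a constant factor and to select a portfolio of nearly minimal variance.
To learn a fixed, sufficiently large fraction of a Sharpe ratio $s\le1$, about $D_1/s^2$ observations suffice.
That many are necessary for Gaussian returns, under every correlation matrix whose index exceeds a numerical constant.

Earlier work relates to these results in three ways.
In portfolio theory, cardinality-constrained optimization treats one vector of expected returns at a time (e.g., \citealp{GL13}), while \cite{GKS26} and \cite{KS26} describe the exact support of the long-only minimum variance portfolio under an assumed factor model.
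We derive the factor model from the sufficiency of few stocks, much as \cite{Ros78} derives one from mutual fund separation.

In convexity, approximate Carath\'eodory and Helly theorems bound an {\it additive} error in the worst case over all subsets of a ball \citep{ABMT20,RR22,IK26}.
\cite{HOL22} exploit a given kernel by matching a low-rank part exactly and bounding the remainder, and \cite{Fri26} treats sparsification in the order defined by a cone.
Our upper bound is in the spirit of \cite{HOL22} and uses known rounding ideas \citep{BF81,Ban19,PV23}.
The main novelty is the lower bound, which holds for each given configuration and for a {\it relative} error.
The difficulty is that a well-hedged portfolio can be far less risky than its constituents, and a hard instance has to preserve the hedge.
The closest precedent known to us is the approximation of hereditary discrepancy by convex programs \citep{DNTT18,MNT20}.
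We borrow from it the plan of extracting a hard subfamily from an optimal ellipsoid; those approximations lose logarithmic factors.

In statistics, it is known that a ban on short sales regularizes \citep{JM03,FZY12}, and that the number of assets limits the Sharpe ratio that an unconstrained investor can learn \citep{Pav14}.
The case $\pmb A=0$ of \eqref{eq:index} is the self-regularizing property of \cite{SH13}.
The full program measures the strength of this regularization from both sides.

Section \ref{sc2} presents the index, the selection procedure and the main theorem.
Section \ref{sc3} treats selection from data, and Section \ref{sc4} concludes.
Proofs are in Appendix A, and the results that we quote are stated in Appendix B.

\section{Selection index and selection algorithm}\label{sc2}

We use the following notation.
\begin{itemize}[label={--},itemsep=3pt]
\item Matrices are in bold, $\|\cdot\|_F$ is the Frobenius norm, and $[d]:=\{1,\ldots,d\}$.
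\item For a vector $x$, we write $|x|$ and $|x|_1$ for its Euclidean and $\ell_1$ norms, and $\supp x$ for its support. For a set, $|\cdot|$ is its cardinality.
\item Inequalities between vectors are coordinatewise, and $\preceq$ is the semidefinite order.
\item A numerical constant depends on nothing. The letters $c$ and $C$ may denote different ones in different statements.
\end{itemize}

\subsection{Model setup}\label{sc21}

Stock $i\in[d]$ has excess return $X_i$, with mean $\mu_i$, volatility $\sigma_i>0$ and Sharpe ratio $a_i:=\mu_i/\sigma_i$.
Let $X_i^*:=(X_i-\mu_i)/\sigma_i$ and $\pmb\rho:=\E(X^*X^{*\top})$.
The columns $v_i$ of $\pmb V:=\pmb\rho^{1/2}$ are unit vectors.

We measure positions in units of risk, so that the portfolio $w\in\R^d$ invests the amount $w_i/\sigma_i$ in stock $i$.
It has cost $\sum_iw_i/\sigma_i$, expected excess return $a^\top w$, and standard deviation
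\[
|w|_\rho:=\sqrt{w^\top\pmb\rho w}=|\pmb Vw|.
\]
It is long-only if $w\ge0$.
The portfolio $w=0$ is cash, and has Sharpe ratio zero by convention.

\begin{assumption}\label{as:risk}
$|w|_\rho>0$ for every nonzero $w\ge0$.
\end{assumption}

Every non-singular $\pmb\rho$ satisfies this assumption.
By separating the origin from the convex hull of the $v_i$, it provides a vector $y_0$ with $y_0^\top v_i>0$ for all $i$.
The best long-only Sharpe ratio with at most $k$ stocks is
\[
S_k(a):=\max\{a^\top w:\ w\ge0,\ |w|_\rho\le1,\ |\supp w|\le k\},
\]
and that of the universe is $S(a):=S_d(a)$.
The {\it selection number} is
\begin{equation}\label{eq:k}
k_\eps=k_\eps(\pmb\rho):=\min\{k\ge1:\ S(a)^2\le(1+\eps)S_k(a)^2\ \text{ for all } a\in\R^d\}.
\end{equation}

This definition also covers minimum variance investing.
The least variance of a long-only portfolio with unit cost and at most $k$ stocks is $\mathcal V_k(\sigma)=S_k(a)^{-2}$ with $a_i=1/\sigma_i$.
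Hence, for $k=k_\eps$,
\begin{equation}\label{eq:minvar}
\mathcal V_k(\sigma)\le(1+\eps)\mathcal V_d(\sigma)\quad\text{for all volatility vectors }\sigma.
\end{equation}
If all correlations are nonnegative, $k_\eps$ is exactly the least $k$ satisfying \eqref{eq:minvar}.
Indeed, dropping a stock then never increases $|w|_\rho$, so $S_k(a)=S_k(a^+)$ for the positive part $a^+$ of $a$.
Moreover, $a^+$ is a limit of positive vectors and $S_k$ is continuous.

\subsection{The index and factor structure}\label{sc22}

Problem \eqref{eq:index} has a convex quadratic objective, $d^2+d$ variables and $d$ second-order cone constraints, so standard interior-point methods apply.
Every feasible pair satisfies $1=|v_1|\le\|\pmb A\|_F+|y|$.
From this and the form of the objective,
\begin{equation}\label{eq:basic}
\tfrac12\le D_1\le D_\eps\quad\text{and}\quad D_{\eps/2}\le2D_\eps\qquad\text{for }0<\eps\le1.
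\end{equation}

To interpret the index, say that the market has an {\it $(r,\theta)$-factor structure} if there are linear combinations $F_1,\ldots,F_r$ and $M$ of the $X_i^*$, with $\var(M)>0$, such that
\begin{equation}\label{eq:factor}
X_i^*=\sum_{j=1}^r\lambda_{ij}F_j+U_i,\qquad\sqrt{\var(U_i)}\le\theta\,\corr(X_i,M),\qquad i\in[d],
\end{equation}
for some loadings $\lambda_{ij}$.
One may think of $M$ as a market portfolio.
Unlike in the approximate factor model of \cite{CR83}, the correlations among the residuals $U_i$ are unrestricted.

\begin{theorem}\label{thm:factor}
Let $N_\eps$ be the infimum of $r+\theta^2/\eps$ over all $(r,\theta)$-factor structures with $r,\theta\ge0$.
Under Assumption \ref{as:risk}, $D_\eps\le N_\eps\le4D_\eps$ for every $\eps>0$.
\end{theorem}

The proof is in Appendix A.1.
The arguments of Carath\'eodory and Maurey correspond to $\theta=0$ and $r=0$, and both terms are needed.
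For example, take $d-2$ stocks with pairwise correlation $0.3$, and add two stocks that are uncorrelated with them and have correlation $-1+1/d$ with each other.
Then $\theta=0$ forces $r=d$, and $r=0$ forces $\theta^2\ge2d$.
Using the last two stocks as factors and the average of the others as $M$ gives $N_\eps\le2+10/(3\eps)$.

\subsection{The THIN procedure}\label{sc23}

Procedure \ref{proc:thin} takes a linear map $\pmb H$ from $\R^d$ to a Euclidean space, a constraint matrix $\pmb Q$, weights $p\ge0$ and a threshold $\tau>0$.
It pushes small weights to $0$ or to $\tau$ without increasing
\[
\Phi(q):=|\pmb H(q-p)|^2-4|q|^2.
\]
The search for a direction $\xi$ is a symmetric eigenvalue problem of order at most $d$.

\begin{algorithm}[htb]
\caption{Thinning}\label{proc:thin}
\begin{algorithmic}
\Procedure{THIN}{$\pmb H$, $\pmb Q$, $p$, $\tau$}
\State $q\longleftarrow p$, \ $I\longleftarrow\{i:0<q_i<\tau\}$
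\While{some $\xi\ne0$ has $\supp\xi\subset I$, $\pmb Q\xi=0$ and $|\pmb H\xi|\le2|\xi|$}
\State $[t_-,t_+]\longleftarrow\{t:\ 0\le q_i+t\xi_i\le\tau\text{ for all }i\in I\}$
\State $q\longleftarrow$ whichever of $q+t_-\xi$ and $q+t_+\xi$ has the smaller $\Phi$
\State $I\longleftarrow\{i:0<q_i<\tau\}$
\EndWhile
\State\Return $q$
\EndProcedure
\end{algorithmic}
\end{algorithm}

To select stocks, fix a feasible pair $(\pmb A,y)$ of \eqref{eq:index} with $\beta_i:=y^\top v_i>0$ for all $i$, and let $\overline D$ be its objective value.
Adding a small multiple of $y_0$ to an optimal $y$ shows that $\overline D$ can be arbitrarily close to $D_\eps$.
Given a nonzero portfolio $w\ge0$, run THIN with
\begin{equation}\label{eq:input}
p_i=\beta_iw_i,\qquad\tau=\frac{\eps|w|_\rho^2}{4|p|_1},
\end{equation}
where column $i$ of $\pmb H$ is $v_i/\beta_i$ and column $i$ of $\pmb Q$ is $\beta_i^{-1}(\beta_i,\,1/\sigma_i,\,a_i,\,(\pmb\rho w)_i)^\top$.
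The {\it thinned portfolio} is $u_i:=q_i/\beta_i$.

\begin{theorem}\label{thm:thin}
Under Assumption \ref{as:risk}, the procedure stops after at most $d$ iterations.
The thinned portfolio $u$ is long-only and holds at most $4\overline D+8$ stocks, all of them held by $w$.
It has the same cost and expected return as $w$, and
\[
|u|_\rho^2-|w|_\rho^2=|u-w|_\rho^2\le\eps|w|_\rho^2.
\]
\end{theorem}

The proof is in Appendix A.2.
One solution of \eqref{eq:index} thus serves every point of the long-only efficient frontier.
The next theorem, our main result, says that no method can guarantee the same accuracy with a smaller order of stocks.

\begin{theorem}\label{thm:main}
There is a numerical constant $c>0$ such that, for every $d$, every correlation matrix satisfying Assumption \ref{as:risk} and every $\eps\in(0,1]$,
\[
cD_\eps\le k_\eps\le4D_\eps+8.
\]
\end{theorem}

We prove Theorem \ref{thm:main} in Appendix A.3.
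The proof gives a very small $c$, so the lower bound describes the order of $k_\eps$ and is not a numerical guide.
For uncorrelated stocks, a direct calculation gives $D_\eps=d/(1+\eps)$ and $k_\eps=\lceil D_\eps\rceil$.
Theorems \ref{thm:factor} and \ref{thm:main} together yield the following equivalence.

\begin{corollary}
Let Assumption \ref{as:risk} hold and $\eps\in(0,1]$.
An $(r,\theta)$-factor structure implies $k_\eps\le4r+4\theta^2/\eps+8$.
Conversely, the market has an $(r,\theta)$-factor structure with $r\le Ck_\eps$ and $\theta\le C\sqrt{\eps k_\eps}$, for a numerical constant $C$.
\end{corollary}

\subsection{The correlation blockmodel}\label{sc24}

In the model of \cite{TXZ21}, $\pmb\rho=\pmb Z\pmb\Pi\pmb Z^\top+\pmb\Gamma$.
Here $\pmb Z$ is the membership matrix of $K$ clusters of sizes $m_1,\ldots,m_K$, and $\pmb\Pi\succeq0$ is the covariance matrix of the latent factors.
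The diagonal matrix $\pmb\Gamma$ has the entry $\gamma_l:=1-\Pi_{ll}$ on cluster $l$.
In this model the constant factors can be removed.

\begin{theorem}\label{thm:block}
Suppose that $\pmb\Pi$ has nonnegative entries and that all $\gamma_l>0$.
For $\eps>0$, let
\[
\Lambda_\eps:=\max_{x\in\R^K,\ x\ge0,\ x\ne0}\ \frac{\big(\sum_l\sqrt{\gamma_l}\,x_l\big)^2}{\eps\,x^\top\pmb\Pi x+(1+\eps)\sum_l\gamma_lx_l^2/m_l}.
\]
Then $\Lambda_\eps\le k_\eps\le\Lambda_\eps+K$.
\end{theorem}

The proof is in Appendix A.4.
The theorem shows that one stock per cluster need not be enough.
A single cluster of $500$ stocks with correlation $0.3$ has $\Lambda_{0.1}\approx22.2$, so $k_{0.1}=23$.
It also quantifies the requirement of \cite{TXZ21} that correlations within a cluster be high.
If every $\Pi_{ll}\ge\rho_0>0$, then $x^\top\pmb\Pi x\ge\rho_0|x|^2$ for $x\ge0$, and so $k_\eps\le K+K(1-\rho_0)/(\eps\rho_0)$.

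\section{Statistical analysis}\label{sc3}

We now observe $n\ge2$ independent copies $X^1,\ldots,X^n$ of $X$, and adopt the tail condition of \cite{TXZ21}.
No blockmodel or separation condition is imposed.

\begin{assumption}\label{as:tail}
The matrix $\pmb\rho$ is non-singular, and there are $\alpha\in(0,2]$ and $L\ge1$ such that $Y:=\pmb\rho^{-1/2}X^*$ satisfies $\E\exp((|x^\top Y|/L)^\alpha)\le2$ for all unit vectors $x$.
\end{assumption}

Form the sample means and the sample covariance matrix, with divisor $n$.
Let $\widehat{\pmb\rho}$ be the sample correlation matrix, which may be singular.
Solve \eqref{eq:index} for $\widehat{\pmb\rho}$ to within an additive error of $1$, with all $\beta_i>0$.
Using only these sample quantities, compute and thin two long-only portfolios: the one of largest Sharpe ratio (cash if no sample mean is positive), and the one of least variance at unit cost.
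Call the results $\widehat u_{\rm SR}$ and $\widehat u_{\rm MV}$, regarded as amounts invested.

\begin{theorem}\label{thm:data}
Let Assumption \ref{as:tail} hold and $\eps\in(0,1]$.
There are a numerical constant $C$ and a constant $C_\alpha$, depending only on $\alpha$, such that if
\begin{equation}\label{eq:n}
n\ge C_\alpha L^2\eps^{-2}D_1(\pmb\rho)\,(\log2nd)^{3+2/\alpha},
\end{equation}
then the following hold with probability at least $1-1/d$.
\begin{enumerate}[itemsep=3pt]
\item The matrix $\widehat{\pmb\rho}$ satisfies Assumption \ref{as:risk}, and $C^{-1}k_\eps(\pmb\rho)\le D_\eps(\widehat{\pmb\rho})\le Ck_\eps(\pmb\rho)$.
Each of $\widehat u_{\rm SR}$ and $\widehat u_{\rm MV}$ holds at most $Ck_\eps(\pmb\rho)$ stocks.
\item The true variance of $\widehat u_{\rm MV}$ is at most $(1+\eps)^2\mathcal V_d(\sigma)$.
\item The true Sharpe ratio of $\widehat u_{\rm SR}$ is at least
\[
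\frac{S(a)}{1+\eps}-C_\alpha L\sqrt{\frac{D_1(\pmb\rho)\,(\log2nd)^{1+2/\alpha}}{n}}.
\]
\end{enumerate}
\end{theorem}

Apart from the index, the size of the universe enters only through logarithms.
The dependence on the index in part (3) is unavoidable, even for an investor who knows the covariance matrix and may hold every stock.

\begin{theorem}\label{thm:lower}
There are numerical constants $c,C>0$ with the following property.
Let the returns be Gaussian with known $\pmb\rho$ and $\sigma$, let Assumption \ref{as:risk} hold, and suppose that $D_1\ge C$.
If $s>0$ and $n\le cD_1/s^2$, then for every rule that maps the data to a portfolio there is a mean vector with $S(a)=s$ under which the expected true Sharpe ratio of the chosen portfolio is at most $(1-c)s$.
\end{theorem}

These theorems are proved in Appendices A.5 and A.6.
With Theorem \ref{thm:main}, they show that at fixed accuracy, and up to logarithms, the markets that need few stocks are the markets that need few observations.

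\section{Conclusion}\label{sc4}

For every correlation matrix without a riskless long-only portfolio, one convex program gives the order of the number of stocks that a long-only investor needs in the worst case over expected returns.
The same program describes the factor structure of the market and, under the conditions of Section \ref{sc3}, the amount of data needed to invest in it.

Several questions remain.
We do not know the best constants in Theorem \ref{thm:main}, and we have not tested the procedure on market data.
When some correlations are negative, our upper bound still applies to minimum variance investors, but the lower bound may use negative expected returns.
It would be interesting to characterize the least $k$ in \eqref{eq:minvar} in that case.

\section*{Appendix A. Proofs of theoretical results}

\subsection*{A.1. Proof of Theorem \ref{thm:factor}}

The map $w^\top X^*\mapsto\pmb Vw$ is an isometry from the span of the $X_i^*$ in $L^2$ onto the range of $\pmb V$.
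So an $(r,\theta)$-factor structure amounts to a subspace $E$ of dimension at most $r$ and a vector $y$ with $|y|=\theta$ such that
\[
\dist(v_i,E)\le y^\top v_i,\qquad i\in[d].
\]
In computing $N_\eps$ we may let $E$ and $y$ range over all of $\R^d$.
Indeed, projecting them onto the range of $\pmb V$ preserves the constraints and increases neither $\dim E$ nor $|y|$.

Taking for $\pmb A$ the orthogonal projection onto $E$ gives $D_\eps\le N_\eps$.
Conversely, let $(\pmb A,y)$ be feasible for \eqref{eq:index}.
Let $E$ be spanned by the right singular vectors of $\pmb I-\pmb A$ with singular value below $1/2$.
These orthonormal vectors $e$ satisfy $|\pmb Ae|>1/2$, so $\dim E\le4\|\pmb A\|_F^2$.
Also $\dist(v_i,E)\le2|v_i-\pmb Av_i|\le(2y)^\top v_i$.
Hence $N_\eps\le4D_\eps$.

\subsection*{A.2. Proof of Theorem \ref{thm:thin}}

We analyze the procedure in a general form, since the lower bound uses it too.

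\begin{lemma}\label{lem:thin}
Let $\pmb H$ have columns $h_1,\ldots,h_d$ in a Euclidean space, and let $\pmb A$ be a linear operator on that space with $|h_i-\pmb Ah_i|\le1$ for all $i$.
Let $\pmb Q$ have $\ell$ rows, the first being $(1,\ldots,1)$.
Then THIN stops after at most $d$ iterations.
Its output satisfies $q\ge0$, $\supp q\subset\supp p$, $\pmb Qq=\pmb Qp$, and
\[
|\pmb H(q-p)|^2\le4\tau|p|_1,\qquad|\supp q|\le\frac{|p|_1}{\tau}+4\|\pmb A\|_F^2+2\ell.
\]
\end{lemma}

\begin{proof}
Each iteration changes only coordinates in $I$, keeps them in $[0,\tau]$, preserves $\pmb Qq$, and removes at least one index from $I$.
This proves all but the two displayed bounds, and shows that $|q|_1=|p|_1$.

Since $|\pmb H\xi|\le2|\xi|$, the function $t\mapsto\Phi(q+t\xi)$ is concave.
As $0\in[t_-,t_+]$, the value of $\Phi$ never increases.
Writing $I_0$ for the initial set $I$, we get
\[
|\pmb H(q-p)|^2\le4(|q|^2-|p|^2)\le4\sum_{i\in I_0}q_i^2\le4\tau|p|_1.
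\]

At most $|p|_1/\tau$ coordinates of $q$ are $\tau$ or larger, so it remains to bound the final $|I|$.
The space $\Xi:=\{\xi:\supp\xi\subset I,\ \pmb Q\xi=0\}$ has dimension $m\ge|I|-\ell$, and $|\pmb H\xi|>2|\xi|$ for all nonzero $\xi\in\Xi$.
The singular value decomposition gives an orthonormal basis $\xi_1,\ldots,\xi_m$ of $\Xi$ and orthonormal vectors $e_j$ with $\pmb H\xi_j=s_je_j$ and $s_j>2$.
Then
\[
1\le2|\pmb Ae_j|^2+2|(\pmb I-\pmb A)e_j|^2\le2|\pmb Ae_j|^2+\tfrac12|(\pmb I-\pmb A)\pmb H\xi_j|^2.
\]
We sum over $j$ and use that the $\xi_j$ are orthonormal and supported in $I$:
\[
|I|-\ell\le2\|\pmb A\|_F^2+\tfrac12\sum_{i\in I}|h_i-\pmb Ah_i|^2\le2\|\pmb A\|_F^2+\tfrac12|I|.
\]
Thus $|I|\le4\|\pmb A\|_F^2+2\ell$.
\end{proof}

Apply Lemma \ref{lem:thin} to the inputs \eqref{eq:input}, with $\ell=4$.
The first bound reads $|u-w|_\rho^2\le\eps|w|_\rho^2$.
Since $|p|_1=y^\top\pmb Vw\le|y||w|_\rho$, we have $|p|_1/\tau\le4|y|^2/\eps$, and the second bound gives $|\supp u|\le4\overline D+8$.
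The last three rows of $\pmb Q$ preserve the cost, the expected return and $w^\top\pmb\rho u$.
In particular $w^\top\pmb\rho(u-w)=0$, so $|u|_\rho^2=|w|_\rho^2+|u-w|_\rho^2$.

\subsection*{A.3. Proof of Theorem \ref{thm:main}}

If $S(a)>0$, thinning an optimal portfolio loses at most a factor $1+\eps$ in squared Sharpe ratio.
So $k_\eps\le4\overline D+8$, and the upper bound follows as $\overline D\to D_\eps$.

The lower bound takes three lemmas.
The first removes the expected returns from the problem.

\begin{lemma}\label{lem:dual}
We have $k\ge k_\eps$ if and only if for every $w\ge0$ there is a finitely valued random vector $\widetilde w\ge0$ with
\[
|\supp\widetilde w|\le k,\qquad\E\widetilde w=w,\qquad\E|\widetilde w|_\rho^2\le(1+\eps)|w|_\rho^2.
\]
Such a vector satisfies $\supp\widetilde w\subset\supp w$ almost surely, and $\E|\widetilde w-w|_\rho^2\le\eps|w|_\rho^2$.
\end{lemma}

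\begin{proof}
The feasible set $\mathcal W_k$ in the definition of $S_k$ is compact by Assumption \ref{as:risk}, and $S_k$ is its support function.
If $k\ge k_\eps$, the separation theorem therefore gives $\mathcal W_d\subset\sqrt{1+\eps}\,\mathrm{conv}(\mathcal W_k)$.
For $w\ne0$, write $w/|w|_\rho$ as such a convex combination and rescale to obtain $\widetilde w$.
Conversely, if $\widetilde w$ exists, then $a^\top w=\E(a^\top\widetilde w)\le S_k(a)\E|\widetilde w|_\rho\le\sqrt{1+\eps}\,S_k(a)|w|_\rho$.
The last two claims follow from $\widetilde w\ge0$ and $\E\widetilde w=w$.
\end{proof}

The second lemma finds a change of coordinates in which the stocks point in many directions.
It adapts the extremal positions of \cite{Joh48} and \cite{Lew78} to cones.

\begin{lemma}\label{lem:position}
There are a symmetric matrix $0\prec\pmb R\preceq\pmb I$ and weights $p\ge0$ such that, with $b_i:=v_i/|\pmb Rv_i|$, $z_i:=\pmb Rb_i$ and $T:=|p|_1$,
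\[
\sum_ip_iz_iz_i^\top=\pmb I-\pmb R,\qquad\Big|\sum_ip_ib_i\Big|^2=\frac T\eps,\qquad\|\pmb I-\pmb R\|_F^2\le T,\qquad D_\eps\le2T.
\]
\end{lemma}

\begin{proof}
Over symmetric $\pmb R\succ0$ and $y\in\R^d$, minimize
\[
\tr\pmb R-\log\det\pmb R+\frac{|y|^2}{2\eps}\qquad\text{subject to}\qquad|\pmb Rv_i|\le y^\top v_i,\quad i\in[d].
\]
The objective has compact sublevel sets, and all the functions are convex and differentiable on this domain.
The pair $(\pmb I,ty_0)$ is strictly feasible for large $t$.
So a minimizer exists, and there are multipliers $\lambda_i\ge0$ with $\lambda_i|\pmb Rv_i|=\lambda_iy^\top v_i$ and
\[
\frac y\eps=\sum_i\lambda_iv_i,\qquad\pmb R^{-1}-\pmb I=\frac12\sum_i\lambda_i(z_iv_i^\top+v_iz_i^\top).
\]
Put $p_i:=\lambda_i|\pmb Rv_i|$ and $\pmb M:=\sum_ip_iz_iz_i^\top$.
As $\lambda_iv_i=p_ib_i=p_i\pmb R^{-1}z_i$, the second equation becomes
\[
\pmb M\pmb R^{-1}+\pmb R^{-1}\pmb M=2(\pmb R^{-1}-\pmb I).
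\]
Reading it entry by entry in an eigenbasis of $\pmb R$ gives $\pmb M=\pmb I-\pmb R$.
Since $\pmb M\succeq0$, we have $\pmb R\preceq\pmb I$.
The $z_i$ are unit vectors and the eigenvalues of $\pmb M$ lie in $[0,1]$, so $\|\pmb M\|_F^2\le\tr\pmb M=T$.

Next, $T=\sum_i\lambda_iy^\top v_i=|y|^2/\eps$ and $\sum_ip_ib_i=y/\eps$, which gives the second identity.
Finally, $(\pmb M,y)$ is feasible for \eqref{eq:index} with value at most $2T$.
\end{proof}

The third lemma is the main step.
It produces $\mathcal O(T)$ stocks on which a random portfolio has low risk and yet stays away from any given subspace of small dimension.
To keep both properties, we thin the portfolio and its matrix of directions at the same time.

\begin{lemma}\label{lem:hard}
Let $\eps\le1$, and suppose that $T\ge2$ in Lemma \ref{lem:position}.
There are a set $J\subset[d]$ with $|J|\le6T$ and a random portfolio $W\ge0$, supported in $J$, such that $|W|_\rho\le5\sqrt{T/\eps}$ and
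\begin{equation}\label{eq:far}
\PP\Big(\dist(\pmb VW,E)\le\frac{\sqrt T}{5000}\Big)\le2e^{-T/2048}
\end{equation}
for every subspace $E\subset\R^d$ with $\dim E\le T/512$.
\end{lemma}

\begin{proof}
{\it Step 1: reduction to few stocks.}
On $\R^d\oplus\R^{d\times d}$, with the Frobenius norm on the second summand, consider the vectors $h_i:=(b_i,z_iz_i^\top)/\sqrt2$ and the operator $\pmb A:=(\pmb I-\pmb R)\oplus0$.
Then $\|\pmb A\|_F^2\le T$, and $h_i-\pmb Ah_i=(z_i,z_iz_i^\top)/\sqrt2$ has norm one.
Lemma \ref{lem:thin} with $\tau=\ell=1$ gives $q\ge0$ with $|q|_1=T$, whose support $J$ has at most $5T+2\le6T$ elements, and
\[
\Big|\sum_i(q_i-p_i)b_i\Big|^2+\Big\|\sum_i(q_i-p_i)z_iz_i^\top\Big\|_F^2\le8T.
\]
With $x_0:=\sum_iq_ib_i$, Lemma \ref{lem:position} and $\eps\le1$ imply
\begin{equation}\label{eq:q}
|x_0|\le4\sqrt{T/\eps},\qquad\Big\|\sum_iq_iz_iz_i^\top\Big\|_F\le4\sqrt T.
\end{equation}

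{\it Step 2: many singular values are large.}
Let $J':=\{i:q_i\ge1/12\}$ and $\pmb M':=\sum_{i\in J'}q_iz_iz_i^\top$.
The weights outside $J'$ sum to at most $T/2$, so $\tr\pmb M'\ge T/2$.
Since $0\preceq\pmb M'\preceq\sum_iq_iz_iz_i^\top$, we also have $\|\pmb M'\|_F\le4\sqrt T$.

Let $m$ be the number of eigenvalues of $\pmb M'$ that are at least $1/24$.
The rank of $\pmb M'$ is at most $6T$, so the other eigenvalues sum to at most $T/4$.
The Cauchy--Schwarz inequality gives $T/4\le4\sqrt{mT}$, whence
\[
T/256\le m\le6T.
\]
Let $\pmb B$ have the columns $q_ib_i$, $i\in J'$.
Then $\pmb{RB}(\pmb{RB})^\top=\sum_{i\in J'}q_i^2z_iz_i^\top\succeq\pmb M'/12$.
So $\pmb{RB}$ has $m$ singular values of size at least $1/\sqrt{288}>1/17$.
The same holds for $\pmb B$, because $0\prec\pmb R\preceq\pmb I$.
Choose orthonormal $\xi_1,\ldots,\xi_m\in\R^{J'}$ and orthonormal $e_1,\ldots,e_m\in\R^d$ with $\pmb B\xi_j=s_je_j$ and $s_j\ge1/17$.

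{\it Step 3: a perturbation that stays long-only.}
Let $g$ be standard Gaussian in $\R^m$, and put
\[
\zeta:=\frac1{100}\sum_{j=1}^m\frac{g_j}{s_j}\xi_j,\qquad\text{so that}\qquad\pmb B\zeta=\frac1{100}\sum_{j=1}^mg_je_j.
\]
Each $\zeta_i$ is centered Gaussian with standard deviation at most $0.17$, so $\PP(|\zeta_i|>1)\le2e^{-17}<10^{-7}$.
By \v Sid\'ak's inequality (Appendix B.1) and $T\le256m$,
\[
\PP\big(\max_i|\zeta_i|\le1\big)\ge(1-10^{-7})^{6T}\ge e^{-m/1000}.
\]
Also $\PP(|g|^2>9m)\le e^{-9m/4}\,\E e^{|g|^2/4}=e^{-9m/4}2^{m/2}\le e^{-1.9m}$.
Hence the event $\mathcal E:=\{\max_i|\zeta_i|\le1,\ |g|^2\le9m\}$ has probability at least $\frac12e^{-m/1000}$.

Set $\zeta_i:=0$ for $i\notin J'$.
Let $W$ be the vector with coordinates $q_i(1+\zeta_i)/|\pmb Rv_i|$, conditioned on $\mathcal E$.
Then $W\ge0$, $\supp W\subset J$ and $\pmb VW=x_0+\pmb B\zeta$.
On $\mathcal E$ we have $|\pmb B\zeta|\le0.03\sqrt{6T}\le\sqrt T$, so \eqref{eq:q} gives $|W|_\rho\le5\sqrt{T/\eps}$.

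{\it Step 4: distance from a subspace.}
Let $\dim E\le T/512\le m/2$.
The space $E':=\mathrm{span}(e_1,\ldots,e_m)\cap E^\perp$ has dimension at least $m/2$.
Before conditioning, the projection of $100(x_0+\pmb B\zeta)$ onto $E'$ is $x'+g'$, where $x'$ is deterministic and $g'$ is standard Gaussian in $E'$.
If $\dist(x_0+\pmb B\zeta,E)\le\sqrt T/5000$, then $|x'+g'|^2\le T/2500\le m/8$.
This has probability at most
\[
e^{m/8}\,\E e^{-|x'+g'|^2}\le e^{m/8}\,3^{-\dim E'/2}\le e^{m/8}\,3^{-m/4}\le e^{-0.14m}.
\]
Dividing by $\PP(\mathcal E)$ leaves at most $2e^{-m/8}\le2e^{-T/2048}$.
\end{proof}

We now prove the lower bound.
Suppose that $k_\eps\le10^{-14}T$.
Then $T\ge10^{14}$, and Lemma \ref{lem:hard} applies.
Fix any value $w$ of $W$, and average $10^9$ independent copies of the vector $\widetilde w$ in Lemma \ref{lem:dual}.
The average $\overline w$ holds at most $10^9k_\eps\le10^{-5}T$ stocks, all in $J$, and
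\[
\E|\overline w-w|_\rho^2\le10^{-9}\eps|w|_\rho^2\le25\cdot10^{-9}\,T<T/5000^2.
\]
So $\pmb VW$ always lies within $\sqrt T/5000$ of one of the subspaces $\mathrm{span}(v_i:i\in J_0)$ with $J_0\subset J$ and $|J_0|\le10^{-5}T$.

For $0<x\le N$, a set with at most $N$ elements has at most $(eN/x)^x$ subsets of size at most $x$.
The number of these subspaces is therefore at most $(6e\cdot10^5)^{10^{-5}T}\le e^{T/4096}$.
By \eqref{eq:far} and a union bound, $1\le2e^{-T/4096}$, which is false.
Hence $k_\eps>10^{-14}T\ge\frac12\,10^{-14}D_\eps$.

\subsection*{A.4. Proof of Theorem \ref{thm:block}}

For $w\ge0$, let $t=\pmb\Gamma^{1/2}w$ and $x=\pmb Z^\top w$, so that $|w|_\rho^2=x^\top\pmb\Pi x+|t|^2$.
We have $|t|_1=\sum_l\sqrt{\gamma_l}x_l$ and $|t|^2\ge\sum_l\gamma_lx_l^2/m_l$, with equality when $w$ is constant on clusters.
Therefore
\begin{equation}\label{eq:lambda}
\Lambda_\eps=\max_{w\ge0,\ w\ne0}\frac{|t|_1^2}{\eps|w|_\rho^2+|t|^2}.
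\end{equation}

The lower bound isolates the diagonal part of the risk, as in the perspective relaxation of \cite{FG06}.
Take $\widetilde w$ from Lemma \ref{lem:dual} with $k=k_\eps$.
The Cauchy--Schwarz and Jensen inequalities give
\[
(1+\eps)|w|_\rho^2\ge\E|\widetilde w|_\rho^2\ge x^\top\pmb\Pi x+\frac{\E|\pmb\Gamma^{1/2}\widetilde w|_1^2}{k_\eps}\ge|w|_\rho^2-|t|^2+\frac{|t|_1^2}{k_\eps}.
\]
By \eqref{eq:lambda}, $k_\eps\ge\Lambda_\eps$.

For the upper bound we construct $\widetilde w$ by the pivotal method of \cite{DT98}.
If $|\supp w|\le\Lambda_\eps$, take $\widetilde w=w$.
Otherwise choose $\tau>0$ such that $t_i^\circ:=\min(t_i,\tau)$ satisfies $|t^\circ|_1=\tau\Lambda_\eps$.

Start from $t$.
While some cluster has two coordinates in $(0,\tau)$, consider the segment in $[0,\tau]^2$ on which their sum is unchanged.
Move them to one of its endpoints, with probabilities that preserve their means.
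The process ends at a random vector $\widetilde t$ with mean $t$, the same cluster sums, and the same value of $\sum_i\min(t_i,\tau)$.
It has at most $\Lambda_\eps$ coordinates in $[\tau,\infty)$ and at most $K$ in $(0,\tau)$.

Let $\widetilde w:=\pmb\Gamma^{-1/2}\widetilde t$ and $w^\circ:=\pmb\Gamma^{-1/2}t^\circ$.
Since $\pmb Z^\top\widetilde w=x$,
\[
\E|\widetilde w|_\rho^2-|w|_\rho^2\le\sum_{i:\,t_i<\tau}(\tau t_i-t_i^2)=\frac{|t^\circ|_1^2}{\Lambda_\eps}-|t^\circ|^2\le\eps|w^\circ|_\rho^2\le\eps|w|_\rho^2.
\]
The last two steps use \eqref{eq:lambda}, $0\le w^\circ\le w$, and the nonnegativity of the entries of $\pmb\rho$.
Lemma \ref{lem:dual} gives $k_\eps\le\Lambda_\eps+K$.

\subsection*{A.5. Proof of Theorem \ref{thm:data}}

We first show that the sample is accurate for all long-only portfolios at once.

\begin{lemma}\label{lem:uniform}
Put $\lambda:=\log2nd$, $B:=L(4\lambda)^{1/\alpha}$ and $\Delta:=4B\sqrt{2D_1\lambda/n}$.
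Let Assumption \ref{as:tail} and \eqref{eq:n} hold, with $C_\alpha$ large enough.
With probability at least $1-1/d$, every long-only portfolio of true variance one has sample variance within $\eps/8$ of one, and sample mean within $\Delta$ of its true mean.
\end{lemma}

\begin{proof}
The centered return of such a portfolio is $x^\top Y$, where $x=\pmb Vw$ and $|x|=1$.
Let $(\pmb A,y)$ attain $D_1$, and write
\[
x=\pmb Ax+\sum_iw_i(v_i-\pmb Av_i).
\]
In the basis of left singular vectors of $\pmb A$, the coordinates of $\pmb Ax$ have $\ell_1$ norm at most $\|\pmb A\|_F$.
Also $\sum_iw_i|v_i-\pmb Av_i|\le y^\top x\le|y|$.
So there are unit vectors $\phi_1,\ldots,\phi_{2d}$, not depending on $w$, such that
\begin{equation}\label{eq:dict}
x=\sum_jf_j\phi_j\qquad\text{with}\qquad|f|_1\le\|\pmb A\|_F+|y|\le\sqrt{2D_1}.
\end{equation}

Let $\Omega:=\{\max_j|\phi_j^\top Y|\le B\}$ and $\widetilde Y:=Y1_\Omega$.
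Then $\pi:=\PP(\Omega^c)\le4d(2nd)^{-4}$.
Except with probability $n\pi\le1/(4d)$, the truncation changes none of the $n$ observations.
By the Cauchy--Schwarz inequality, for any unit vector $e$,
\[
|\E(e^\top\widetilde Y)|\le\sqrt\pi\le n^{-2},\qquad0\le1-\E(e^\top\widetilde Y)^2\le\sqrt{\pi\,\E(e^\top Y)^4}\le\eps/24.
\]
The last step uses \eqref{eq:n} and the fact that $\E(e^\top Y)^4/L^4$ is bounded in terms of $\alpha$.

By Hoeffding's inequality, except with probability $4de^{-4\lambda}\le1/(4d)$, the sample mean of every $\phi_j^\top\widetilde Y$ has absolute value at most $B\sqrt{8\lambda/n}+n^{-2}\le4B\sqrt{\lambda/n}$.
By \eqref{eq:dict}, that of every $x^\top\widetilde Y$ is then at most $\Delta$.
Moreover, $\Delta^2\le\eps/24$ by \eqref{eq:n}.

Finally, apply the result in Appendix B.2 to $Z=(\phi_j^\top\widetilde Y)_{j\le2d}$ and the set of vectors $f$ in \eqref{eq:dict}.
Take $s=2D_1$ and $\delta=\eps\min\{\kappa/2,1/(48c_1)\}$.
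For $C_\alpha$ large, \eqref{eq:n} implies $1\le sB^2/\delta\le n$.
It then also implies the required bound on $n$, and a failure probability of at most $1/(4d)$.
So the sample second moment of every $x^\top\widetilde Y$ is within $2c_1\delta\le\eps/24$ of its expectation.
The three errors in the variance add up to at most $\eps/8$.
\end{proof}

Work on the event of Lemma \ref{lem:uniform}.
Every nonzero long-only portfolio has positive sample variance, so $\widehat{\pmb\rho}$ satisfies Assumption \ref{as:risk}.
Put
\[
\chi:=\frac{1+\eps/8}{1-\eps/8}\le1+\frac{2\eps}7,\qquad\text{so that}\qquad\chi\,(1+\eps/2)\le1+\eps.
\]
Fix any vector of expected returns.
Replacing the true covariance matrix by the sample one changes the ratio of two positive long-only squared Sharpe ratios by a factor of at most $\chi$.
Hence $k_\eps(\widehat{\pmb\rho})\le k_{\eps/2}(\pmb\rho)$ and $k_\eps(\pmb\rho)\le k_{\eps/2}(\widehat{\pmb\rho})$.
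By Theorem \ref{thm:main} and \eqref{eq:basic}, the numbers $k_\eps$, $k_{\eps/2}$ and $D_\eps$ of any one matrix agree up to numerical factors.
Together with Theorem \ref{thm:thin}, this proves (1).

By Theorem \ref{thm:thin}, the sample variance of $\widehat u_{\rm MV}$ is at most $1+\eps$ times that of the true minimum variance portfolio.
Its true variance is thus at most $\chi(1+\eps)\mathcal V_d(\sigma)$, which proves (2).

The best sample Sharpe ratio is at least $(S(a)-\Delta)^+/\sqrt{1+\eps/8}$, and thinning divides it by at most $\sqrt{1+\eps}$.
The true Sharpe ratio of $\widehat u_{\rm SR}$ is therefore at least
\[
\frac{(S(a)-\Delta)^+}{\sqrt{\chi(1+\eps)}}-\Delta\ge\frac{S(a)}{1+\eps}-2\Delta.
\]
This includes the case of cash, in which $S(a)\le\Delta$.
Part (3) follows.

\subsection*{A.6. Proof of Theorem \ref{thm:lower}}

Apply Lemmas \ref{lem:position} and \ref{lem:hard} with $\eps=1$.
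Since $T\ge D_1/2$, we may assume that $T$ is as large as we like.
Let $N:=\lceil e^{T/4096}\rceil$, so that $2Ne^{-T/2048}<1$.
By \eqref{eq:far}, we can choose successively $N$ nonzero values of $\pmb VW$, each at distance more than $\sqrt T/5000$ from the lines spanned by the earlier ones.
They have norm at most $5\sqrt T$, so their unit directions $\nu_1,\ldots,\nu_N$ satisfy
\[
|\nu_j-\nu_l|\ge\eta:=1/25000\qquad\text{for }j\ne l.
\]

Under hypothesis $j$, let $a=s\pmb V\nu_j$.
A portfolio $w$ with unit direction $\nu=\pmb Vw/|\pmb Vw|$ has Sharpe ratio
\[
s\,\nu_j^\top\nu=s\big(1-|\nu-\nu_j|^2/2\big).
\]
A portfolio with $\pmb Vw=0$ earns nothing and counts as cash.
Since $\nu_j$ is the direction of a long-only portfolio, $S(a)=s$.

The vector $(X_i/\sigma_i)_i$ has the law of $\pmb V(s\nu_j+G)$ with $G$ standard Gaussian.
So the Kullback--Leibler divergence between the laws of the sample under two hypotheses is at most $2ns^2$.
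If $n\le10^{-5}D_1/s^2$, this is at most $4\cdot10^{-5}T\le(\log N)/6$.

Given a rule, guess the hypothesis whose $\nu_j$ is nearest to the direction of the chosen portfolio, and guess arbitrarily for cash.
By Fano's inequality (Appendix B.3), the guess is wrong with probability at least $1/2$ under some hypothesis $j$.
When it is wrong, either $|\nu-\nu_j|\ge\eta/2$ or the portfolio is cash, and the Sharpe ratio is at most $s(1-\eta^2/8)$.
It never exceeds $s$, so its expectation is at most $s(1-\eta^2/16)$.

\section*{Appendix B. Quoted results}

\subsection*{B.1. \v Sid\'ak's inequality \citep{Sid67}}
Every centered Gaussian vector $\zeta$ satisfies $\PP(\max_i|\zeta_i|\le1)\ge\prod_i\PP(|\zeta_i|\le1)$.

\subsection*{B.2. Second moments over an $\ell_1$ ball \citep[Theorem 1.1]{BDJR21}}
There are numerical constants $\kappa,c_0,c_1>0$ such that the following holds.
Let $Z^1,\ldots,Z^n$ be independent copies of $Z\in\R^N$ with $\max_j|Z_j|\le B$.
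Let $\mathcal F\subset\{f:|f|_1\le\sqrt s\}$ and $\delta\in(0,\kappa)$, and suppose that $n\ge c_0B^2\delta^{-2}s\log(eN)\log^2(sB^2/\delta)$.
Then, with probability at least $1-2\exp(-\delta^2n/(sB^2))$,
\[
\sup_{f\in\mathcal F}\Big|\frac1n\sum_{r=1}^n(f^\top Z^r)^2-\E(f^\top Z)^2\Big|\le c_1\delta\Big(1+\sup_{f\in\mathcal F}\E(f^\top Z)^2\Big).
\]

\subsection*{B.3. Fano's inequality \citep{Yu97}}
If $N\ge2$ laws have pairwise Kullback--Leibler divergences at most $\beta$, then any test between them errs with probability at least $1-(\beta+\log2)/\log N$ under one of them.

\end{document}
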